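\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof.} }{\hfill$\square$\par\medskip}

\newcommand{\prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\dec}{{\rm dec}}
\newcommand{\cX}{{\cal X}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\eps}{\varepsilon}

\title{Differentially Private Multi-party Computation:\\
The Best Worst-Case Accuracy for a Function of All Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $k$ parties who hold one bit each and communicate in public under pure
$\eps$-differential privacy. Kairouz, Oh and Viswanath proved that randomized
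response is an optimal protocol for every function of these bits. We determine
how accurate that optimum can be. For fixed $\eps>0$ and $k\to\infty$, among all
total Boolean functions that depend on every party, the largest worst-case
probability of a correct output is
\[
 \frac12+(1+o(1))\,\sinh(\eps/2)\,\sqrt{\frac{C}{2\pi\ln k}}\;,
\]
where $C$ is the Shannon capacity of randomized response in nats. This value is
attained by a function built from a capacity-achieving code. We also determine
the best advantage over guessing up to absolute constants for all $k$ and $\eps$.
The best accuracy passes from $1/2$ to $1$ at $\eps=\ln\ln k$. Finally, when the
parties hold several bits and $\eps$ is fixed, a constant advantage is possible
if and only if the inputs have $\Omega(\log k)$ bits. If each input is protected
as a whole, a constant advantage also requires interaction.
\end{abstract}

\section{Introduction}
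\label{sec:intro}

In differentially private multi-party computation, several parties exchange
messages in order to evaluate a function of their data, and the transcript must
reveal little about any one of them. A trusted curator could release any Boolean
function under $\eps$-differential privacy \cite{DMNS06} and be correct with
probability $e^\eps/(1+e^\eps)$ on every input. Without a curator, the attainable
accuracy depends on the function.

For one-bit inputs, Kairouz, Oh and Viswanath \cite{KOV14} settled the choice of
protocol: nothing improves on randomized response \cite{War65} followed by a
suitable decision rule. The optimal worst-case accuracy of a function is then the
value of a linear program of exponential size. They evaluated it for the XOR of
$k$ bits, where the advantage over a random guess is exponentially small in $k$.
For AND the advantage is of order $1/\sqrt{k}$. This leaves open how far the
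accuracy can be raised by a better choice of function. For two parties, Goyal,
Mironov, Pandey and Sahai \cite{GMPS13} showed that every Boolean function that
depends on both inputs falls short of the curator's accuracy.

We study the corresponding question for $k$ parties. We maximize the worst-case
accuracy over all protocols, all decision rules, and all Boolean functions on
$\{0,1\}^k$ that depend on every party. The last condition is weak, since a party
needs to matter on only one pair of inputs. Our main result is that, for fixed
$\eps$, the best advantage tends to zero as $1/\sqrt{\ln k}$, and we find the
exact constant. Informally,
\begin{quote}
{\em the number of parties on which a privately computed function can depend is
governed by the Shannon capacity of randomized response.}
\end{quote}

The extremal function explains why capacity appears. A small group of $n$ parties
holds an address. If the address is a word of a fixed code, it selects one of the
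other parties, whose bit is the value of the function. Otherwise the value is
zero. The observer must decode the address from randomized responses, which is
possible for about $e^{nC}$ codewords. It must also distinguish a codeword from
its neighbors, which is possible with advantage of order $1/\sqrt n$.

The main work is to show that no function does better. For each party we consider
the inputs on which that party is decisive, and we generate such an input one
coordinate at a time. We show that only about $n$ coordinates are ever forced in
this process, where $n$ is the largest size of an AND that can be computed with
the same advantage. The usual sensitivity argument gives $2n$, and we remove the
factor of two using the second differences of the acceptance probability. We then
show that, after randomized response, each forced coordinate contributes
essentially at most $C$ nats toward identifying the decisive party.

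The same tools give bounds that are tight up to absolute constants for all $k$
and $\eps$. They also apply to inputs of several bits, a direction raised in
\cite{KOV14}. For fixed $\eps$, a constant advantage becomes possible exactly when
the inputs have $\Omega(\log k)$ bits. Non-interactive protocols that protect
whole inputs stay at $O(1/\sqrt{\log k})$ however long the inputs are.

\bigskip\noindent
{\bf Related Work.}
The closest results on privacy are \cite{KOV14,KOV15} and \cite{GMPS13}. The
worst-case accuracy of two-party Boolean functions has also been used to study the
cryptographic assumptions behind distributed privacy \cite{KMS14,GKMPS16}. For many
parties, lower bounds are known for particular functions, notably error of order
$\sqrt k$ for sums \cite{BNO08,CSS12}. Separations between interactive and
non-interactive local protocols are known for statistical problems
\cite{KLNRS11}; see also \cite{JMNR19}. We are not aware of earlier work that
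optimizes the accuracy over all functions of $k$ parties.

Bounding the number of relevant variables of a Boolean function is a classical
topic. Simon \cite{Sim83} showed that sensitivity $s$ allows at most $s4^s$
relevant variables, and Nisan and Szegedy \cite{NS94} proved a similar bound for
the degree. See \cite{CHS20,Wel20} for refinements. Our converse follows their
outline: every relevant variable has some influence, and the total influence is
small. Simon's theorem and a bound on the sensitivity already give a converse of
order $1/\sqrt{\ln k}$ for fixed $\eps$. However, even with the sharp sensitivity
bound of Lemma~\ref{lem:smooth}, that route gives $\ln4$ in place of $C$. We
always have $C<\ln 2$, and $C\sim\eps^2/8$ as $\eps\to0$. So it misses the
constant at every $\eps$, and it misses the order of magnitude at high privacy.

Ambainis and de Wolf \cite{AdW14} solved the analogous extremal problem for
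approximate degree and quantum query complexity, where the answer is
$\Theta(\log k/\log\log k)$. The idea of an address that is first decoded and
then verified is theirs. Our use of R\'enyi divergence follows Arimoto's strong
converse for channel coding \cite{Ari73}.

\section{Problem formulation}
\label{sec:model}

Party $i\in[k]$ holds a bit $x_i$. The parties follow a randomized protocol with
any number of rounds over a broadcast channel, and $P(\tau|x)$ denotes the
probability of the transcript $\tau$ on input $x$. Transcripts range over a
countable set and include any public coins. Every protocol has the rank-one form
\begin{equation}
 P(\tau|x)=\prod_{i\in[k]}u_i(\tau,x_i),\qquad u_i\ge0,
 \label{eq:rankone}
\end{equation}
obtained by grouping the conditional probabilities of the messages by sender.
Write $x^i$ for $x$ with bit $i$ flipped, and $x^S$ for $x$ with the bits in $S$
flipped. For $\eps>0$, the protocol is {\em $\eps$-differentially private} if
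$P(\tau|x)\le e^\eps P(\tau|x^i)$ for all $\tau$, $x$ and $i$.

An observer applies a randomized decision rule to $\tau$ in order to guess
$f(x)$, where $f:\{0,1\}^k\to\{0,1\}$. We say that $f$ is computed with
{\em advantage} $\gamma$ if the guess is correct with probability at least
$(1+\gamma)/2$ for every $x$. Let $a(x)$ be the probability that the guess is $1$.
Advantage $\gamma$ implies
\begin{equation}
 a(x)-a(x')\ge\gamma\qquad\text{whenever } f(x)=1\text{ and }f(x')=0.
 \label{eq:margin}
\end{equation}
Bit $i$ is {\em sensitive} at $x$ if $f(x)\ne f(x^i)$. The function
{\em depends on} party $i$ if its bit is sensitive at some $x$.

\bigskip\noindent
{\bf Randomized response.}
We use the parameters
\[
 \lambda=e^\eps,\qquad p=\frac{\lambda}{1+\lambda},\qquad q=1-p,\qquad
 \rho=p-q=\tanh\frac\eps2,\qquad
 \sigma=\frac{\rho}{\sqrt{pq}}=2\sinh\frac\eps2 .
\]
Note that $\sigma^2=(\lambda-1)^2/\lambda=4\rho^2/(1-\rho^2)$. In randomized
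response, party $i$ broadcasts a bit $\tx_i$ that differs from $x_i$ with
probability $q$. The capacity of this channel is
\[
 C=\ln2+p\ln p+q\ln q .
\]
For $0<\theta\le1$, let $T_\theta g(x)$ be the expectation of $g$ when each bit of
$x$ is flipped independently with probability $(1-\theta)/2$. Thus
$T_\rho g(x)=\E\,g(\tx)$ and $T_\theta T_{\theta'}=T_{\theta\theta'}$. We use the
optimality of randomized response in the following form.

\begin{theorem}[\cite{KOV14}]
\label{thm:kov}
For every $\eps$-differentially private protocol on bits and every decision rule,
there is a function $g:\{0,1\}^k\to[0,1]$ with $a=T_\rho g$.
\end{theorem}

For completeness, we recall the reason. By privacy, the pair
$(u_i(\tau,0),u_i(\tau,1))$ of a possible transcript is a non-negative combination
of $(p,q)$ and $(q,p)$. Hence $P(\tau|\cdot)=T_\rho Q_\tau$ with $Q_\tau\ge0$.
Since $T_\rho$ is invertible and fixes constants, $\sum_\tau Q_\tau=1$. One takes
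$g=\sum_\tau Q_\tau\,\prob(\text{guess }1\,|\,\tau)$.

\bigskip\noindent
{\bf Accuracy maximization.}
Let $\Gamma(k,\eps)$ be the largest advantage with which an $\eps$-differentially
private protocol computes some $f:\{0,1\}^k\to\{0,1\}$ that depends on all $k$
parties. The best worst-case accuracy is $(1+\Gamma(k,\eps))/2$. For comparison,
a curator attains advantage $\rho$ for every $f$, and the optimal advantage for
XOR is $\rho^k$ \cite{KOV14}.

\section{Main Result}
\label{sec:main}

\begin{theorem}
\label{thm:sharp}
For every fixed $\eps>0$, as $k\to\infty$,
\[
 \Gamma(k,\eps)=\Big(1+O\big((\ln k)^{-1/4}\big)\Big)\;
 \sigma\sqrt{\frac{C}{2\pi\ln k}}\;.
\]
\end{theorem}

Whenever $\eps$ is said to be fixed, the constants in $O(\cdot)$ may depend on it.
The next theorem allows $\eps$ to vary with $k$.

\begin{theorem}
\label{thm:uniform}
There is an absolute constant $c>0$ such that, for all $k\ge1$ and $\eps>0$,
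\[
 c\,\min\bigg\{1,\frac{\sigma\rho}{\sqrt{\ln(1+k\rho^2)}}\bigg\}
 \;\le\;\Gamma(k,\eps)\;\le\;
 \min\bigg\{1,\frac{\sqrt3\,\sigma\rho}{\sqrt{\ln(1+k\rho^2)}}\bigg\}.
\]
\end{theorem}

For $\eps\le1$ the best advantage is therefore of order
$\eps^2/\sqrt{\ln(1+k\eps^2)}$. Up to $k\approx1/\eps^2$ this is $\eps/\sqrt k$,
and AND is optimal up to a constant. Beyond that point the decay is only
logarithmic. At low privacy there is a threshold, proved in Section~\ref{sec:cor}.

\begin{corollary}
\label{cor:threshold}
Let $k\to\infty$ and $\eps=\eps(k)$. If $\eps-\ln\ln k\to-\infty$, then
$\Gamma(k,\eps)\to0$. If $\eps-\ln\ln k\to+\infty$, then $\Gamma(k,\eps)\to1$.
\end{corollary}

\subsection{Proof of Theorems \ref{thm:sharp} and \ref{thm:uniform}}

Section~\ref{sec:converse} proves both upper bounds. Section~\ref{sec:achieve}
gives the construction and proves the lower bound of Theorem~\ref{thm:sharp}.
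The construction is adapted to Theorem~\ref{thm:uniform} in
Section~\ref{sec:uniformlower}.

\subsubsection{Proof of the converse}
\label{sec:converse}

Let $f$ depend on all $k$ parties and be computed with advantage $\gamma>0$. By
Theorem~\ref{thm:kov}, $a=T_\rho g$ with $0\le g\le1$. We first bound the
differences of $a$, then bound the number of forced coordinates, and finally count
the parties.

\bigskip\noindent
{\bf Smoothness of the acceptance probability.}
For $j\neq l$ define
\[
 D_ja(x)=a(x^j)-a(x),\qquad D_{jl}a(x)=a(x^{\{j,l\}})-a(x^j)-a(x^l)+a(x).
\]

\begin{lemma}
\label{lem:smooth}
Let $a=T_\rho g$ for any $g:\{0,1\}^k\to[0,1]$. For every $x$,
\begin{equation}
 \sum_j\big(D_ja(x)\big)^2\le\frac{\sigma^2}4=\frac{\rho^2}{1-\rho^2},
 \qquad
 \sum_{j<l}\big(D_{jl}a(x)\big)^2\le\frac{\sigma^4}4 .
 \label{eq:bessel}
\end{equation}
For fixed $\eps$ and $0<t\le1$, the number of $j$ with $|D_ja(x)|\ge t$ is at most
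$(1+O(t))\,\sigma^2/(2\pi t^2)$.
\end{lemma}

\begin{proof}
Run randomized response on $x$. Put $\xi_j=\lambda^{-1}-1$ if $\tx_j=x_j$, and
$\xi_j=\lambda-1$ otherwise. The $\xi_j$ are independent with mean $0$ and variance
$\sigma^2$. The likelihood ratio of input $x^S$ to input $x$ is
$\prod_{j\in S}(1+\xi_j)$. Hence
\[
 D_ja(x)=\E[g(\tx)\,\xi_j],\qquad D_{jl}a(x)=\E[g(\tx)\,\xi_j\xi_l].
\]
Since $g(\tx)$ has variance at most $1/4$, Bessel's inequality gives
\eqref{eq:bessel}.

Suppose that $n\ge1$ indices satisfy $|D_ja(x)|\ge t$. Let $Y$ be the sum of
${\rm sign}(D_ja(x))\,\xi_j$ over these indices. Then
$nt\le\E[g(\tx)Y]\le\E\max(Y,0)$. We use the Berry--Esseen theorem in Wasserstein
distance \cite[Chapter 4]{CGS11}: a sum of independent centered variables with
total variance $1$ is within distance $O(m_3)$ of the standard normal law, where
$m_3$ is the sum of the third absolute moments. Applied to $Y/(\sigma\sqrt n)$,
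it gives
\[
 nt\le\alpha\sqrt n+\kappa,\qquad \alpha=\sigma/\sqrt{2\pi},
\]
with $\kappa$ depending only on $\eps$. If $\sqrt n>\alpha/t$, dividing by
$t\sqrt n$ gives $\sqrt n\le\alpha/t+\kappa/\alpha$. This bound therefore holds in
all cases, and squaring it proves the claim.
\end{proof}

\noindent
{\bf Forced coordinates.}
We state the next definition for general finite alphabets, which are needed in
Section~\ref{sec:multibit}.

\begin{definition}
Let $A\subseteq\cX_1\times\cdots\times\cX_k$ and $x\in A$. Coordinate $j$ is
{\em forced} at $x$ if, for some $v\in\cX_j$, no element of $A$ begins with
$(x_1,\ldots,x_{j-1},v)$.
\end{definition}

Let $A_i=\{x:f(x)\ne f(x^i)\}$, which is non-empty for every $i$. Let $L$ be the
largest number of forced coordinates at any point of any $A_i$.

\begin{lemma}
\label{lem:forced}
We have $L\le\sigma^2/(2\gamma^2)$. For fixed $\eps$ and $\gamma\le1/4$, we also
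have $L\le(1+O(\sqrt\gamma))\,\sigma^2/(2\pi\gamma^2)$.
\end{lemma}

\begin{proof}
Let $J$ be the set of forced coordinates at $x\in A_i$. Since $x^i\in A_i$, we have
$i\notin J$. Write $\{x,x^i\}=\{u,v\}$ with $f(u)=1$ and $f(v)=0$. If
$S\subseteq J$ is non-empty, then $x^S\notin A_i$, because the smallest element of
$S$ is forced. Thus $f(u^S)=f(v^S)$, and we call this common value $\varphi(S)$.

Split $J$ into $J_0=\{j:\varphi(\{j\})=0\}$ and $J_1=\{l:\varphi(\{l\})=1\}$.
By \eqref{eq:margin},
\begin{equation}
 |D_ja(u)|\ge\gamma\quad(j\in J_0),\qquad |D_la(v)|\ge\gamma\quad(l\in J_1).
 \label{eq:twosides}
\end{equation}
By \eqref{eq:bessel}, each part has at most $\sigma^2/(4\gamma^2)$ elements. This
is the first claim.

For the second claim we show that almost all of $J$ has large differences at the
same endpoint. Put $t=\gamma-\gamma^{3/2}$ and
\[
 B_0=\{j\in J_0:|D_ja(v)|<t\},\qquad B_1=\{l\in J_1:|D_la(u)|<t\}.
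\]
Take $j\in B_0$ and $l\in B_1$. There are two cases.
\begin{itemize}
\item If $\varphi(\{j,l\})=1$, then
 $D_la(u)+D_{jl}a(u)=a(u^{\{j,l\}})-a(u^j)\ge\gamma$, so $D_{jl}a(u)>\gamma^{3/2}$.
\item If $\varphi(\{j,l\})=0$, then
 $D_ja(v)+D_{jl}a(v)=a(v^{\{j,l\}})-a(v^l)\le-\gamma$, so $D_{jl}a(v)<-\gamma^{3/2}$.
\end{itemize}
Summing the squares over these pairs and using \eqref{eq:bessel} at $u$ and at $v$
gives $|B_0||B_1|\gamma^3\le\sigma^4/2$. So one of $B_0$ and $B_1$ has at most
$\sigma^2\gamma^{-3/2}$ elements.

By \eqref{eq:twosides}, every $j\in J\setminus B_1$ has $|D_ja(u)|\ge t$, and every
$j\in J\setminus B_0$ has $|D_ja(v)|\ge t$. Whichever of $B_0,B_1$ is small,
Lemma~\ref{lem:smooth} gives
\[
 |J|\le\sigma^2\gamma^{-3/2}+(1+O(t))\frac{\sigma^2}{2\pi t^2}
 =(1+O(\sqrt\gamma))\frac{\sigma^2}{2\pi\gamma^2}.
\]
\end{proof}

The next lemma says that a set with few forced coordinates, seen through noisy
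channels, carries a distribution that is not far from the one produced by uniform
inputs.

\begin{lemma}
\label{lem:transfer}
Let $A\subseteq\cX_1\times\cdots\times\cX_k$ be non-empty, with at most $L$ forced
coordinates at each of its points. Generate $X\in A$ by choosing each $X_j$ in turn
uniformly among the values for which $(X_1,\ldots,X_j)$ extends to an element of
$A$. Let $Z_j\sim W_j(\cdot|X_j)$ be the outputs of independent discrete channels.
Let $U_j$ be the output law of $W_j$ on a uniform input, and let $U=\prod_jU_j$.
Suppose that $r>1$, $M\geq1$, and $\sum_zW_j(z|v)^rU_j(z)^{1-r}\le M$ for all $j$
and $v$. Then, for every $\psi\ge0$,
\[
 \big(\E\,\psi(Z)\big)^{r/(r-1)}\le M^{L/(r-1)}\;\E_U\big[\psi^{r/(r-1)}\big].
\]
\end{lemma}

\begin{proof}
Whether $j$ is forced depends only on $X_1,\ldots,X_{j-1}$. Define a second law for
$(X,Z)$ by the same process, except that $Z_j$ is drawn independently from $U_j$
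when $j$ is forced. When $j$ is not forced, $X_j$ is uniform on $\cX_j$. So under
the second law each $Z_j$ has law $U_j$ given the past, and $Z\sim U$.

The density of the first law with respect to the second is
$\Lambda=\prod_{j\text{ forced}}W_j(Z_j|X_j)/U_j(Z_j)$. Under the second law these
factors are independent given $X$, so $\E[\Lambda^r]\le M^L$. H\"older's
inequality applied to $\E[\Lambda\,\psi(Z)]$ finishes the proof.
\end{proof}

\noindent
{\bf Counting the parties.}
Choose $\theta\in(\rho,1]$ and $r\in(1,2]$. Split the noise as $a=T_\theta\bar a$,
where $\bar a=T_{\rho/\theta}\,g$, and put $\psi_i=|D_i\bar a|$. The function
$\psi_i$ takes values in $[0,1]$ and does not depend on coordinate $i$. By
\eqref{eq:bessel} with $\rho/\theta$ in place of $\rho$,
\begin{equation}
 \sum_i\psi_i(z)^2\le\frac{\rho^2}{\theta^2-\rho^2}\qquad\text{for every }z.
 \label{eq:total}
\end{equation}
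Conditioning on the noise outside coordinate $i$ shows that
$|D_ia|\le\theta\,T_\theta\psi_i$. Hence $T_\theta\psi_i\ge\gamma/\theta$ on $A_i$.

Apply Lemma~\ref{lem:transfer} to $A_i$ and $\psi_i$, with the channel that flips
a bit with probability $(1-\theta)/2$. Here $U$ is uniform, and we may take
$M^{1/(r-1)}=e^{C_r(\theta)}$, where
\[
 C_r(\theta)=\frac1{r-1}\ln\frac{(1+\theta)^r+(1-\theta)^r}2 .
\]
Since $r/(r-1)\ge2$ and $\psi_i\le1$, we obtain
$(\gamma/\theta)^{r/(r-1)}\le e^{LC_r(\theta)}\,\E_U[\psi_i^2]$. Summing over $i$
and using \eqref{eq:total} gives
\begin{equation}
 k\;\le\;\frac{\rho^2}{\theta^2-\rho^2}\,
 \Big(\frac\theta\gamma\Big)^{r/(r-1)}e^{LC_r(\theta)} .
 \label{eq:count}
\end{equation}

For Theorem~\ref{thm:uniform}, take $r=2$ and $\theta=\min\{1,2\rho\}$, and put
$w=\sigma^2\rho^2/\gamma^2$. The factor in front of the exponential is
$4\rho^2/(3\gamma^2)$ or $\sigma^2/(4\gamma^2)$, and both are at most
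$\sigma^2/\gamma^2$. Also $C_2(\theta)=\ln(1+\theta^2)\le4\rho^2$, so
$LC_2(\theta)\le2w$ by Lemma~\ref{lem:forced}. Therefore
$k\rho^2\le we^{2w}\le e^{3w}-1$. This is the upper bound of
Theorem~\ref{thm:uniform}.

Now fix $\eps$. The bound just proved gives $\gamma=O((\ln k)^{-1/2})$, so for
large $k$ we may take $r=1+\gamma$ and $\theta=\rho+\gamma$. The function
$C_r(\theta)$ extends smoothly to a neighborhood of $(r,\theta)=(1,\rho)$, and its
value at that point is $C$. So $C_r(\theta)=C+O(\gamma)$. By \eqref{eq:count} and
Lemma~\ref{lem:forced},
\[
 \ln k\le O\Big(\frac1\gamma\ln\frac1\gamma\Big)+L\,(C+O(\gamma))
 \le(1+O(\sqrt\gamma))\,\frac{C\sigma^2}{2\pi\gamma^2}.
\]
Since $\sqrt\gamma=O((\ln k)^{-1/4})$, this is the upper bound of
Theorem~\ref{thm:sharp}.

\subsubsection{Proof of achievability}
\label{sec:achieve}

All parties use randomized response, so we only need a function and a decision
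rule. Call a real function $g$ a {\em score for $f$ with gap $\beta>0$ and size $B$}
if
\[
 |g|\le B,\qquad T_\rho g=0\ \text{ on } f^{-1}(1),\qquad
 T_\rho g\le-\beta\ \text{ on } f^{-1}(0).
\]
Given a score, the observer outputs $1$ with probability
$\frac12+\frac{g(\tx)+\beta/2}{2B+\beta}$. This computes $f$ with advantage
\begin{equation}
 \beta/(2B+\beta).
 \label{eq:score}
\end{equation}

\bigskip\noindent
{\bf Verifying one string.}
Let $d$ denote Hamming distance on $\{0,1\}^n$, and let $h=\lfloor qn\rfloor$. For
strings $z$ and $c$ at distance $j$, put $\pi_j=\prob(d(\tz,c)\le h)$. This is
non-increasing in $j$. Conditioning on $n-1$ coordinates gives
\[
 \Delta_n:=\pi_0-\pi_1=\rho\,\prob\big(\Bin(n-1,q)=h\big).
\]
In particular, the indicator of $d(\tz,1^n)\le h$, minus $\pi_0$, is a score for the
AND of $n$ bits with gap $\Delta_n$ and size $1$. For fixed $\eps$, Stirling's
formula and the Berry--Esseen theorem give
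\begin{equation}
 \Delta_n=\big(1+O(n^{-1/2})\big)\frac{\sigma}{\sqrt{2\pi n}},\qquad
 \pi_0=\frac12+O(n^{-1/2}).
 \label{eq:delta}
\end{equation}

\bigskip\noindent
{\bf The coded address function.}
Let $c_1,\ldots,c_N\in\{0,1\}^n$ be a code with minimum distance at least $2$. For
$z\in\{0,1\}^n$ and $y\in\{0,1\}^N$, define
\begin{equation}
 f(z,y)=1\quad\Longleftrightarrow\quad z=c_t\text{ and }y_t=1\text{ for some }t.
 \label{eq:address}
\end{equation}
At the input $(c_t,1^N)$, the bit $y_t$ and all bits of $z$ are sensitive. So $f$
depends on all $n+N$ parties. Let $\dec(z)$ be the index of a codeword nearest to
$z$, with ties broken by a fixed rule.

\begin{definition}
The code is {\em $\eta$-good} if
\begin{itemize}
\item[(i)] $\prob(\dec(\tz)\ne t)\le\eta$ whenever $z=c_t$, and
\item[(ii)] $\prob\big(d(\tz,c_t)\le h\text{ for some }t\ne\dec(z)\big)\le\eta$
for every $z\in\{0,1\}^n$.
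\end{itemize}
\end{definition}

Condition (i) is ordinary reliable decoding. Condition (ii) is needed because
worst-case accuracy also covers addresses that are not codewords.

\begin{lemma}
\label{lem:score}
If the code is $\eta$-good and $6\eta<\Delta_n$, then the function
\eqref{eq:address} has a score with gap $\Delta_n-6\eta$ and size
$\max\{\pi_0,1-\pi_0\}+2(\eta+\Delta_n/\rho)$. This size is at most $4$.
\end{lemma}

\begin{proof}
Note that $\Delta_n\le\rho$ and $\eta<1/4$. Let $G$ be the indicator of being within
distance $h$ of some codeword. By (ii), $T_\rho G(c_t)=\pi_0+e_t$ with
$0\le e_t\le\eta$, and $T_\rho G(z)\le\pi_1+\eta$ if $z$ is not a codeword.

Let $K_{st}$ be the probability that $\dec(\tz)=t$ when $z=c_s$. In the norm given
by the largest absolute row sum, (i) gives $\|K-I\|\le2\eta$. So $K$ is invertible
and $\|K^{-1}-I\|\le4\eta$. Define $\chi_t(z)=(K^{-1})_{\dec(z),t}$. Then
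$T_\rho\chi_t(c_s)$ is $1$ if $s=t$ and $0$ otherwise. At every point,
$\sum_t|\chi_t|\le2$, and the negative parts of the $\chi_t$ sum to at most $4\eta$.

The variable $\hat y_t=(p-\ty_t)/\rho$ has mean $1-y_t$ and satisfies
$|\hat y_t|\le1/\rho$. Put
\[
 g(\tz,\ty)=G(\tz)-\pi_0-\sum_t\chi_t(\tz)\,(e_t+\Delta_n\hat y_t).
\]
This function has the stated size. Since $\tz$ and $\ty$ are independent,
\[
 T_\rho g(z,y)=T_\rho G(z)-\pi_0-\sum_tT_\rho\chi_t(z)\,\big(e_t+\Delta_n(1-y_t)\big).
\]
For $z=c_t$ this equals $-\Delta_n(1-y_t)$. If $z$ is not a codeword, it is at most
$-\Delta_n+\eta+4\eta(\eta+\Delta_n)\le-\Delta_n+6\eta$.
\end{proof}

Condition (ii) does not reduce the attainable rate. The following lemma is proved
by random coding in Section~\ref{sec:code}.

\begin{lemma}
\label{lem:code}
Fix $\eps>0$. For all large $n$ and all $1\le N\le\exp(nC-2\eps n^{3/4})$, there is
an $e^{-\sqrt n}$-good code of length $n$ with $N$ words and minimum distance at
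least $2$.
\end{lemma}

Given a large $k$, let $n$ be the least integer with $nC-2\eps n^{3/4}\ge\ln k$, and
let $N=k-n$. Then $n=(1+O((\ln k)^{-1/4}))(\ln k)/C$. By Lemmas~\ref{lem:score}
and~\ref{lem:code} and by \eqref{eq:delta}, the function \eqref{eq:address} has a
score with gap $(1+O(n^{-1/2}))\,\sigma/\sqrt{2\pi n}$ and size $1/2+O(n^{-1/2})$.
By \eqref{eq:score}, its advantage is $(1+O(n^{-1/2}))\,\sigma/\sqrt{2\pi n}$. This
completes the proof of Theorem~\ref{thm:sharp}.

\subsection{Multi-bit function computation}
\label{sec:multibit}

Now let each party hold $x_i\in\{0,1\}^b$. A protocol {\em protects each bit} if
$P(\tau|x)\le e^\eps P(\tau|x')$ whenever $x$ and $x'$ differ in a single bit. This
is the requirement in the multi-bit examples of \cite{KOV14}. It {\em protects whole
inputs} if the inequality holds whenever $x$ and $x'$ differ only in the input of
one party, which is a stronger requirement. A function depends on a party if it
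depends on at least one of that party's bits.

\begin{theorem}
\label{thm:multibit}
Let $k\ge2$, and consider Boolean functions on $(\{0,1\}^b)^k$ that depend on every
party.
\begin{itemize}
\item[(a)] Every protocol that protects each bit has advantage at most
$\sigma\sqrt{b/\log_2k}$ for every such function.
\item[(b)] If $b\ge2$, some such function is computed with advantage
$\rho^{\,1+\lceil(\log_2k)/(b-1)\rceil}$ by an interactive protocol that protects
whole inputs.
\item[(c)] Every non-interactive protocol that protects whole inputs, even with
public coins, has advantage at most $\kappa_\eps/\sqrt{\ln k}$ for every such
function. Here $\kappa_\eps$ depends only on $\eps$.
\end{itemize}
\end{theorem}

For fixed $\eps$ and under either requirement, (a) and (b) show that the best
advantage is bounded away from zero if and only if $b=\Omega(\log k)$. For
$b\ge1+\log_2k$, the protocol in (b) has two rounds and advantage $\rho^2$. The
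order in (c) is tight, because the function of Theorem~\ref{thm:sharp} can be applied
to the first bits of the parties.

\medskip
\begin{proof}
We first extend the sensitivity bound, using the cut-and-paste property of protocols
(see \cite{BJKS04}). Fix $x$. For each party $j$, let $x^{(j)}$ be obtained from $x$
by a change to that party's input which the protocol protects. By privacy, all inputs
have the same possible transcripts. Under $P(\cdot|x)$, the variable
$\xi_j=P(\tau|x^{(j)})/P(\tau|x)-1$ has mean $0$ and lies in
$[\lambda^{-1}-1,\lambda-1]$. So its variance is at most
$(\lambda-1)(1-\lambda^{-1})=\sigma^2$. For $j\ne l$, \eqref{eq:rankone} shows that
$(1+\xi_j)(1+\xi_l)$ is the likelihood ratio of the input with both changes. It has
mean $1$, so $\E[\xi_j\xi_l]=0$. Bessel's inequality gives
$\sum_j(a(x^{(j)})-a(x))^2\le\sigma^2/4$. Hence, if the advantage is $\gamma>0$, at
most
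\[
 s=\sigma^2/(4\gamma^2)
\]
parties can alter $f(x)$ by a protected change.

\medskip\noindent
(a) This part is Simon's argument. View $f$ as a function of $kb$ bits. At most $bs$
of them are sensitive at any input. For each party choose a bit on which $f$ depends,
and let $A$ be the set of inputs where that bit is sensitive. As in
Lemma~\ref{lem:forced}, a forced coordinate is sensitive at one of two inputs, so
there are at most $2bs$ of them. Lemma~\ref{lem:transfer}, with noiseless channels,
$r=M=2$ and $\psi$ the indicator of $A$, shows that $A$ has density at least
$4^{-bs}$. Each input lies in at most $s$ of these $k$ sets. So
$k\le s4^{bs}\le2^{3bs}$, which gives (a).

\medskip\noindent
(b) Place the parties at the nodes of a rooted tree with at most $2^{b-1}$ children
per node and depth at most $m=\lceil(\log_2k)/(b-1)\rceil$. The first bit of a party
is its label. At an internal node the other $b-1$ bits select a child, in such a way
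that every child can be selected. Let $f$ be the XOR of the labels on the selected
path from the root to a leaf. This function depends on every party.

The parties speak level by level, starting from the deepest. A leaf applies randomized
response to its label. An internal node applies it to the XOR of its label and the bit
broadcast by its selected child. A party's input enters $P(\tau|x)$ through one factor,
which equals $p$ or $q$, so whole inputs are protected. The root's message is $f(x)$
after at most $m+1$ independent flips of probability $q$. It therefore has advantage
at least $\rho^{m+1}$.

\medskip\noindent
(c) For each $i$ choose inputs $v_i,v_i'$ of party $i$ such that
$A_i=\{x:f(v_i,x_{-i})\ne f(v_i',x_{-i})\}$ is non-empty. Treat each party's input as
one coordinate. Coordinate $i$ is never forced in $A_i$. If $j$ is forced at $x$, then
party $j$ can alter $f$ at $(v_i,x_{-i})$ or at $(v_i',x_{-i})$. So at most $2s$
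coordinates are forced.

Fix the public coins. Party $j$ then sends a message from a channel $P_j(\cdot|x_j)$,
independently of the others. Let $U_j$ be the law of this message for a uniform input.
Privacy gives $U_j/\lambda\le P_j(\cdot|v)\le\lambda U_j$. Therefore
\[
 W_j(\cdot|v)=\frac{P_j(\cdot|v)-U_j/\lambda}{1-1/\lambda}
\]
is a channel with average $U_j$, and $W_j(\cdot|v)\le(\lambda+1)U_j$. The message can
be produced by drawing $Z_j\sim W_j(\cdot|x_j)$ and then, with probability $1/\lambda$,
replacing it by a fresh sample from $U_j$.

Let $\bar a(z)$ be the probability that the observer guesses $1$ given $Z=z$. Let
$\psi_i(z)$ be the standard deviation of $\bar a$ when $z_i$ is resampled from $U_i$.
Write $g=\sum_Sg_S$ for the Efron--Stein decomposition of the decision rule under
$U=\prod_jU_j$ (see \cite[Chapter 8]{OD14}). Then
$\bar a=\sum_S(1-1/\lambda)^{|S|}g_S$, and
\begin{equation}
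 \sum_i\E_U[\psi_i^2]=\sum_S|S|\,(1-1/\lambda)^{2|S|}\,\E_U[g_S^2]\le\lambda .
 \label{eq:es}
\end{equation}
The function $(W_i(\cdot|v_i)-W_i(\cdot|v_i'))/U_i$ has mean $0$ under $U_i$ and
absolute value at most $\lambda+1$. Hence, for the fixed coins, the acceptance
probabilities at $(v_i,x_{-i})$ and $(v_i',x_{-i})$ differ by at most
$(\lambda+1)\,\E[\psi_i(Z)\,|\,x]$.

Average this bound over the coins and over the random point $X\in A_i$ of
Lemma~\ref{lem:transfer}, whose law does not depend on the coins. By
\eqref{eq:margin}, Jensen's inequality, and that lemma with $r=2$ and $M=\lambda+1$,
\[
 \gamma^2\le(\lambda+1)^{2s+2}\;\E_{\rm coins}\,\E_U[\psi_i^2].
\]
Summing over $i$ and using \eqref{eq:es} gives $k\gamma^2\le(\lambda+1)^{2s+3}$. Since
$s=\sigma^2/(4\gamma^2)$ and $\gamma\le1$, taking logarithms gives
$\ln k\le\kappa_\eps^2/\gamma^2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

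\noindent
{\bf Larger outputs and other decision makers.}
Theorem~\ref{thm:sharp} is unchanged if $f$ may take values in any finite set and
accuracy is the probability of the exact value. A random two-coloring of the values
keeps the dependence on each party with probability at least $1/2$, and it does not
lower the accuracy. The theorem is also unchanged if the guess is made by a party who
knows its own bit. For one of the two values of that bit, the restricted function
depends on at least half of the other parties. In both reductions $\ln k$ changes by
$O(1)$.

\bigskip\noindent
{\bf The role of the assumptions.}
Our converse concerns total functions and worst-case accuracy. No such bound holds for
average accuracy under uniform inputs, since AND is almost constant. We have treated
only pure, information-theoretic privacy. With computational privacy and oblivious
transfer, the parties can emulate the curator.

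\bigskip\noindent
{\bf Inputs of intermediate length.}
One can bound the accuracy of a multi-bit function by restricting each party to two of
its inputs \cite{GMPS13,KOV14}. Theorem~\ref{thm:multibit}(b) shows that the bound of
Theorem~\ref{thm:sharp} does not transfer in this way to long inputs. For fixed $\eps$,
our results determine the order of the best interactive advantage when $b$ is bounded
and when $b=\Omega(\log k)$. Between these ranges our bounds do not match, and we leave
the order open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:code}}
\label{sec:code}

Put $h'=qn+n^{3/4}$, $\ell=2n^{3/4}/\rho$ and $w=e^{-2\sqrt n}$. For strings $z$ and
$c$, define $V(z,c)=\prob(d(\tz,c)\le h')$ if $d(z,c)\ge\ell$, and $V(z,c)=0$
otherwise. The mean of $d(\tz,c)$ is $qn+\rho\,d(z,c)$, so Hoeffding's inequality gives
$V\le w$. Let $H$ be the binary entropy function in nats. It is concave, and
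$H'(q)=\eps$. For a uniform $c$ and large $n$ we therefore have
\[
 \E\,V(z,c)\le\prob\big(\Bin(n,1/2)\le h'\big)
 \le e^{-n(\ln2-H(q+n^{-1/4}))}\le\mu:=e^{-nC+\eps n^{3/4}} .
\]

Draw $2N$ independent uniform words $c_t$. Since $e^u\le1+2u$ on $[0,1]$, for each $z$
we have $\E\exp\big(\sum_tV(z,c_t)/w\big)\le\exp(4N\mu/w)$. By Markov's inequality and a
union bound, with probability at least $1-2^ne^{-n}$,
\begin{equation}
 \sum_tV(z,c_t)\le4N\mu+nw\le4e^{-\eps n^{3/4}}+nw\qquad\text{for all }z.
 \label{eq:spurious}
\end{equation}
A ball of radius $2\ell$ has $e^{o(n)}$ points. So a given word has another word within
distance $2\ell$ with probability at most $2N2^{-n}e^{o(n)}$, which tends to zero
because $C<\ln2$. With probability tending to one, at most $N$ of the words have this
property. Hence we can keep $N$ words that have pairwise distances greater than $2\ell$
and satisfy \eqref{eq:spurious}.

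In this code, every $c_t$ with $t\ne\dec(z)$ is at distance at least $\ell$ from $z$.
Since $h\le h'$, the probability in (ii) is bounded by \eqref{eq:spurious}. If $z$ is a
codeword, a decoding error requires that more than $h'$ bits are flipped, or that
another codeword is within distance $h'$ of $\tz$. The first event has probability at
most $w$, and the second is bounded by \eqref{eq:spurious}. So the code is $\eta$-good
with $\eta=4e^{-\eps n^{3/4}}+(n+1)w$, which is at most $e^{-\sqrt n}$ for large $n$.

\subsection{Proof of the lower bound in Theorem \ref{thm:uniform}}
\label{sec:uniformlower}

In this section $c$ denotes positive absolute constants, and the constants in
$O(\cdot)$ are absolute. By \eqref{eq:score}, it suffices to find a score of size at
most $4$ whose gap has the required order.

The value $h=\lfloor qn\rfloor$ is a mode of $\Bin(n-1,q)$. Adding an independent
uniform variable on $[0,1]$ to this binomial gives a density bounded by
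$\Delta_n/\rho$, with variance at most $npq+1/12$. A density bounded by $m$ has
variance at least $1/(12m^2)$. Hence
\begin{equation}
 \Delta_n\ge\frac{\rho}{\sqrt{1+12npq}}\ge c\min\{1,\sigma/\sqrt n\},
 \label{eq:mode}
\end{equation}
where the last step uses that $\sigma\le3\rho$ when $\rho\le1/2$.

Let $k_0$ be a large absolute constant. If $k\rho^2\le k_0$, then
$\ln(1+k\rho^2)\ge ck\rho^2$. In this case the score for the AND of $k$ bits, which has
gap $\Delta_k$, proves the claim. From now on let $k\rho^2>k_0$.

\bigskip\noindent
{\bf Low privacy.}
Suppose that $q\le1/32$. A ball of radius $n/4$ contains at most a fraction $e^{-n/8}$
of the cube. So for every $N\le e^{n/8}$, a greedy choice gives $N$ words with pairwise
distances greater than $n/4$. For this code, each of the events in (i) and (ii) requires
at least $n/8-qn\ge3n/32$ flips. By Hoeffding's inequality the code is
$e^{-n/128}$-good. By \eqref{eq:mode}, $6e^{-n/128}\le\Delta_n/2$ once $n$ exceeds an
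absolute constant. Lemma~\ref{lem:score} then gives a score with gap $\Delta_n/2$ and
size $4$.

Take $n=\lceil8\ln k\rceil$ and $N=k-n$. Since $\rho\ge15/16$, we have
$n=O(\ln(1+k\rho^2))$, and \eqref{eq:mode} gives the claim.

\bigskip\noindent
{\bf High privacy.}
Suppose that $q>1/32$, so that $\rho<15/16$ and $\sigma=O(\rho)$. We let a block of
parties stand in for one party of the previous case. Let $R=2j+1$ be the least odd
integer that is at least $8/\rho^2$. Then $R\le10/\rho^2$.

Consider the majority of the randomized responses of a block of $R$ parties. If the
block is unanimous, the majority is wrong with some probability $q'$, where
$0<q'\le e^{-R\rho^2/2}<1/32$. As the number of ones in the block goes from $0$ to $R$,
the probability that the majority is $1$ increases from $q'$ to $1-q'$. Its first and
last increments both equal
\[
 \rho\binom{2j}{j}(pq)^j\ge\frac{\rho\,(1-\rho^2)^{5/\rho^2}}{\sqrt{2R}}\ge c\rho^2 .
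\]
So the majority is distributed as a random virtual bit that is then flipped with
probability $q'$. If the block is unanimous, the virtual bit is its common value.
Otherwise the virtual bit takes each value with probability at least $c\rho^2$. The
virtual bits of different blocks are independent.

Let $N=\lceil k/R\rceil$ and $n=\lceil8\ln N\rceil$. If $k_0$ is large enough, then $n$
is large, $Rn\le k$, and $n=O(\ln(1+k\rho^2))$. Take the function $f$ and the score from
the previous case, with these $n$ and $N$ and with flip probability $q'$. The gap is at
least $c/\sqrt n$. Replace each of the $n+N$ variables by a block. Define $F=1$ if the
address blocks are unanimous and spell a codeword $c_t$, and the block for $y_t$ consists
of ones. Otherwise let $F=0$. Apply the score to the majorities of the blocks.

If $F=1$, then $f$ equals $1$ on the virtual bits with certainty, and the expected score
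is $0$. If $F=0$, then $f$ equals $0$ on the virtual bits with probability at least
$c\rho^2$. This is clear when all address blocks are unanimous. If one of them is not,
then given the other virtual bits, at most one of its two values completes a codeword.
So we have a score for $F$ with size $4$ and gap at least $c\rho^2/\sqrt n$.

Finally, fix $R(n+N)-k$ of the bits in the $y$-blocks to $1$, and average the score over
their randomized responses. The restricted function depends on each of the remaining $k$
parties, as the inputs with all $y$-blocks equal to one show. Since $\sigma=O(\rho)$, its
gap has the required order.

\subsection{Proof of Corollary \ref{cor:threshold}}
\label{sec:cor}

By concavity, $\ln(1+k\rho^2)\ge\rho^2\ln(1+k)$. Since $\sigma^2\le e^\eps$,
Theorem~\ref{thm:uniform} gives $\Gamma(k,\eps)^2\le3e^\eps/\ln(1+k)$. This proves the
first claim.

For the second, place the parties at the nodes of a balanced binary tree. Start at the
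root, go left on a $0$ and right on a $1$, and stop when the required child does not
exist. Let $f$ be the last bit read. The bit of a node is sensitive when the walk reaches
that node, its left subtree holds zeros, and its right subtree holds ones. So $f$ depends
on every party. We have $f(\tx)=f(x)$ unless one of the at most $1+\log_2k$ bits read on
input $x$ is flipped. That event has probability at most $(1+\log_2k)\,e^{-\eps}$, which
tends to zero.

\end{document}
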